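# A Short Convergence Proof for the Projected Gradient Method with Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lapucci, Liuzzi, Lucidi, Sciandrone and Scuppa introduced a projected gradient method with momentum for smooth nonconvex minimization over a convex set, and proved its global convergence and an $\mathcal O(\varepsilon^{-2})$ complexity bound. We give a shorter, self-contained proof. Instead of comparing the lengths of projected steps, we compare the values of the quadratic models that the steps minimize. Two such comparisons yield both descent conditions needed by the line search, with no monotonicity lemma for the projection arc and no eigenvalue computation. The argument also removes the hypothesis $\eta_{\max}<2/\hat\nu_1$ of the original theorem and extends to inexact projections.

## 1 Introduction

This note concerns the problem

$$\min f(x)\quad\text{s.t. } x\in\mathcal S, \tag{1}$$

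with a nonempty closed convex set $\mathcal S\subseteq\mathbb R^n$ and a smooth objective $f$ that need not be convex.

When the Euclidean projection $\mathcal P_{\mathcal S}$ is cheap, the usual tools for (1) are the projected gradient method [13] and its spectral version [3]. Without constraints, gradient steps are often accelerated by a momentum term [14], whose weight can be chosen together with the stepsize by minimizing a quadratic model in two variables [9].

Lapucci, Liuzzi, Lucidi, Sciandrone and Scuppa [10] combined these ideas in the *projected gradient method with momentum* (PGMM). Their main theorem [10, Prop. 5.1] says that PGMM finds an $\varepsilon$-stationary point with $\mathcal O(\varepsilon^{-2})$ iterations, function evaluations, gradient evaluations and projections, and that it is globally convergent when $\mathcal S$ is compact. Later papers study different momentum schemes, based on curve searches, for convex [6] and nonconvex [11] constraints. We know of no other proof of the theorem for PGMM.

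Most of the proof in [10] serves to show that the search directions are gradient-related. It has three ingredients: two monotonicity properties of the projection arc [10, Lemma 2.1], a chain of estimates passing through three values of the projection parameter [10, Prop. 4.3], and a computation of the smallest eigenvalue of a rescaled model matrix [10, Lemma 5.1].

We replace these by one observation, used twice. Shrinking a feasible step by a factor $\rho\le1$ keeps it feasible, and multiplies the linear part of a model by $\rho$ but the quadratic part by $\rho^2$. A bounded increase in curvature therefore costs only a constant factor in the model decrease. The analysis of the directions then reduces to the displays (4), (10) and (11) below.

Arguments based on model values are well established. The optimal decrease of the projection model is Fukushima's regularized gap function [7]. Its dependence on the stepsize is described by Karimi, Nutini and Schmidt [8, Lemma 1], and our Lemma 2.1 could also be deduced from their result. Model decrease drives the analyses of inexact methods in [4, 5, 12], and comparison with a shrunken step is used, for instance, in [12]. From [10] we keep the standard Armijo argument and the idea of testing the two-dimensional model on its first axis. Our contribution is to choose the test point so that this model is bounded directly by the projection model, and to obtain all the required estimates from that bound.

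Section 2 recalls the notion of stationarity and proves the first comparison. Section 3 deals with the line search, and Section 4 proves the second comparison. The algorithm and the main theorem are in Section 5, and Section 6 concludes.

## 2 Stationarity conditions and model decrease

The hypotheses on $f$ are those of [10] and hold throughout.

**Assumption 2.1.** There is $f^*\in\mathbb R$ with $f\ge f^*$ on $\mathcal S$, and $\nabla f$ is Lipschitz continuous, with constant $L>0$, on an open convex set containing $\mathcal S$.

**Definition 2.1.** We call $x\in\mathcal S$ *stationary* if $\nabla f(x)^T(z-x)\ge0$ for every $z\in\mathcal S$.

We use two textbook results [2]. The descent lemma states that $f(z)\le f(x)+\nabla f(x)^T(z-x)+\frac L2\|z-x\|^2$ for $x,z\in\mathcal S$. The projection theorem states that $\mathcal P_{\mathcal S}$ is continuous and that, for $w\in\mathcal S$,

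$$w=\mathcal P_{\mathcal S}[y]\iff (y-w)^T(z-w)\le0\quad\forall z\in\mathcal S. \tag{2}$$

For $x\in\mathcal S$ and $t>0$, put

$$p_t(x)=\mathcal P_{\mathcal S}[x-t\nabla f(x)]-x,\qquad \phi_t(x)=\|p_t(x)\|.$$

The function $\phi_t$ is continuous. By (2) with $w=x$, it vanishes exactly at the stationary points. Completing the square shows that $p_t(x)$ minimizes the model

$$m_t(x;v)=\nabla f(x)^Tv+\frac{\|v\|^2}{2t}$$

over all $v$ with $x+v\in\mathcal S$.

From now on we fix $0<\eta_{\min}\le\eta\le\eta_{\max}$, and call $x$ *$\varepsilon$-stationary* if $\phi_\eta(x)\le\varepsilon$.

**Lemma 2.1.** *Let $\kappa=\eta_{\min}/(2\eta^2)$. For all $x\in\mathcal S$ and $t\ge\eta_{\min}$,*

$$m_t(x;p_t(x))\le-\kappa\,\phi_\eta(x)^2. \tag{3}$$

*Proof.* Let $p=p_\eta(x)$ and $\rho=\eta_{\min}/\eta\in(0,1]$. Taking $y=x-\eta\nabla f(x)$ and $z=x$ in (2) gives $\nabla f(x)^Tp\le-\|p\|^2/\eta$. Since $x+\rho p\in\mathcal S$ by convexity,

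$$m_t(x;p_t(x))\le m_t(x;\rho p)\le\Big(-\frac\rho\eta+\frac{\rho^2}{2\eta_{\min}}\Big)\|p\|^2=-\kappa\|p\|^2. \tag{4}$$

This is (3). ∎

## 3 The line search framework and its complexity bounds

This section is the usual Armijo argument, as in [10, Sec. 3]. Write $g_k=\nabla f(x_k)$, and fix $a>0$ and $\gamma,\delta\in(0,1)$. Starting from $x_0\in\mathcal S$, consider the iteration $x_{k+1}=x_k+\mu_kd_k$, where $\mu_k$ is the first $\mu$ among $a,a\delta,a\delta^2,\dots$ with

$$f(x_k+\mu d_k)\le f(x_k)+\gamma\mu\,g_k^Td_k. \tag{5}$$

The iteration either runs forever or stops at a stationary point. For $\varepsilon>0$, let $k_\varepsilon$ be the index of the first $\varepsilon$-stationary iterate, and let $ni_\varepsilon$ be the number of indices $k$ for which $x_k$ is not $\varepsilon$-stationary.

**Proposition 3.1.** *Suppose that there are $c_1,c_2>0$ such that every direction satisfies*

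$$x_k+ad_k\in\mathcal S,\qquad g_k^Td_k\le-c_1\|d_k\|^2,\qquad g_k^Td_k\le-c_2\,\phi_\eta(x_k)^2. \tag{6}$$

*Then $\mu_k\ge\bar\mu:=\min\{a,\,2\delta(1-\gamma)c_1/L\}$ for all $k$, every accumulation point of $\{x_k\}$ is stationary, and*

$$k_\varepsilon\le ni_\varepsilon\le C\varepsilon^{-2},\qquad C=\frac{f(x_0)-f^*}{\gamma\bar\mu c_2}.$$

*Proof.* For $0<\mu\le a$ the point $x_k+\mu d_k$ is feasible, and the descent lemma and (6) give

$$f(x_k+\mu d_k)-f(x_k)\le\mu\Big(1-\frac{L\mu}{2c_1}\Big)g_k^Td_k.$$

As $g_k^Td_k\le0$, a trial value can be rejected only if it exceeds $2(1-\gamma)c_1/L$. Hence $\mu_k\ge\bar\mu$.

By (5) and (6), $f(x_k)-f(x_{k+1})\ge\gamma\bar\mu c_2\,\phi_\eta(x_k)^2$. Summing gives $\sum_k\phi_\eta(x_k)^2\le C$, where a final iterate, if there is one, contributes zero. Thus $\varepsilon^2ni_\varepsilon\le C$. Every index below $k_\varepsilon$ is counted by $ni_\varepsilon$, so $k_\varepsilon\le ni_\varepsilon$. In an infinite run $\phi_\eta(x_k)\to0$, so by continuity $\phi_\eta$ vanishes at every accumulation point. ∎

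## 4 Momentum directions from the two-dimensional model

We recall the directions of [10]. Given $x_k\in\mathcal S$, the previous iterate $x_{k-1}$ and $\eta_k\in[\eta_{\min},\eta_{\max}]$, let

$$\hat d_k=p_{\eta_k}(x_k),\qquad \hat s_k=\mathcal P_{\mathcal S}[x_k+(x_k-x_{k-1})]-x_k. \tag{7}$$

For a symmetric $2\times2$ matrix $H$, a *direction generated by $H$* is a vector $d=\alpha\hat d_k+\beta\hat s_k$, where $(\alpha,\beta)$ minimizes

$$q_H(\alpha,\beta)=g_k^T(\alpha\hat d_k+\beta\hat s_k)+\tfrac12\big(H_{11}\alpha^2+2H_{12}\alpha\beta+H_{22}\beta^2\big)$$

over the triangle $\alpha,\beta\ge0$, $\alpha+\beta\le1$. The point $x_k+d$ is a convex combination of $x_k$, $x_k+\hat d_k$ and $x_k+\hat s_k$, so it lies in $\mathcal S$.

Fix $0<\hat\nu_1\le\hat\nu_2$ and write $\operatorname{clip}(h;l,u)=\max\{l,\min\{h,u\}\}$. The *safeguarded matrix* $\tilde H$ is the symmetric matrix with entries

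$$\begin{aligned}
\tilde H_{11}&=\operatorname{clip}\big(H_{11};\,\hat\nu_1\|\hat d_k\|^2,\,\hat\nu_2\|\hat d_k\|^2\big),\\
\tilde H_{22}&=\max\big\{H_{22},\,\hat\nu_1\|\hat s_k\|^2\big\},\\
\tilde H_{12}&=\operatorname{clip}\big(H_{12};\,-\sqrt{AB},\,\sqrt{AB}\big),
\end{aligned} \tag{8}$$

where $A=\tilde H_{11}-\hat\nu_1\|\hat d_k\|^2\ge0$ and $B=\tilde H_{22}-\hat\nu_1\|\hat s_k\|^2\ge0$.

The next inequality contains both descent conditions in (6).

**Proposition 4.1.** *Let $\theta=\min\{1,\,1/(\hat\nu_2\eta_{\max})\}$. For any symmetric $H$, every direction $d$ generated by $\tilde H$ satisfies*

$$g_k^Td+\frac{\hat\nu_1}4\|d\|^2\le-\theta\kappa\,\phi_\eta(x_k)^2. \tag{9}$$

*Proof.* Let $(\alpha,\beta)$ be the minimizer that defines $d$. Since $\alpha\beta\ge0$ and $\tilde H_{12}\ge-\sqrt{AB}$,

$$\tilde H_{11}\alpha^2+2\tilde H_{12}\alpha\beta+\tilde H_{22}\beta^2\ge\big(\alpha\sqrt A-\beta\sqrt B\big)^2+\hat\nu_1\big(\|\alpha\hat d_k\|^2+\|\beta\hat s_k\|^2\big)\ge\frac{\hat\nu_1}2\|d\|^2. \tag{10}$$

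The point $(\theta,0)$ belongs to the triangle, and $\theta\tilde H_{11}\le\theta\hat\nu_2\|\hat d_k\|^2\le\|\hat d_k\|^2/\eta_k$. Therefore

$$g_k^Td+\frac{\hat\nu_1}4\|d\|^2\le q_{\tilde H}(\alpha,\beta)\le q_{\tilde H}(\theta,0)\le\theta\,m_{\eta_k}(x_k;\hat d_k), \tag{11}$$

and Lemma 2.1 gives (9). ∎

**Remark 4.1.** The proof uses only the lower bound $\frac{\hat\nu_1}2\|d\|^2$ in (10) and the inequality $\tilde H_{11}\le\hat\nu_2\|\hat d_k\|^2$. The model matrices of [10, Props. 4.2 and 4.3] have both properties, with their respective constants. Those two propositions therefore follow as well, without their restrictions on $\eta_{\max}$.

## 5 Convergence of the projected gradient method with momentum

In the notation above, [10, Algorithm 2] reads as follows.

> **Algorithm 1 (PGMM).** The inputs are $x_0\in\mathcal S$; $\gamma,\delta\in(0,1)$; $0<\eta_{\min}\le\eta\le\eta_{\max}$; $\bar c_1,\bar c_2>0$; and $0<\hat\nu_1\le\hat\nu_2$. Put $x_{-1}=x_0$. For $k=0,1,\dots$:
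>
> 1. Let $s_k=x_k-x_{k-1}$ and $y_k=g_k-g_{k-1}$. Take $\eta_k=\operatorname{clip}(s_k^Ts_k/s_k^Ty_k;\,\eta_{\min},\eta_{\max})$ if $s_k^Ty_k>0$, and $\eta_k=\eta_{\max}$ otherwise.
> 2. Compute $\hat d_k$ and $\hat s_k$ by (7). If $\hat d_k=0$, return $x_k$.
> 3. If $\hat s_k=0$, take $d_k=\hat d_k$ and go to Step 6.
> 4. Determine $H_k$ so that $f(x_k)+q_{H_k}(\alpha,\beta)$ interpolates $f(x_k+\alpha\hat d_k+\beta\hat s_k)$ at three points. Let $d_k$ be generated by $H_k$.
> 5. Keep $d_k$ if $g_k^Td_k\le-\bar c_1\|d_k\|^2$ and $g_k^Td_k\le-\bar c_2\,\phi_\eta(x_k)^2$. Otherwise replace it by a direction generated by $\tilde H_k$.
> 6. Find $\mu_k$ by the search (5) with $a=1$, and set $x_{k+1}=x_k+\mu_kd_k$.

The following is [10, Prop. 5.1], without the hypothesis $\eta_{\max}<2/\hat\nu_1$.

**Proposition 5.1.** *Under Assumption 2.1, Algorithm 1 has the following properties for every choice of its inputs.*

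1. *$k_\varepsilon\le ni_\varepsilon=\mathcal O(\varepsilon^{-2})$.*
2. *The first $k_\varepsilon$ iterations use $\mathcal O(\varepsilon^{-2})$ function evaluations, gradient evaluations and projections.*
3. *Either the algorithm stops at a stationary point, or it generates an infinite sequence whose accumulation points are all stationary. In the second case accumulation points exist if $\mathcal S$ is compact.*

*Proof.* The algorithm stops only when $\phi_{\eta_k}(x_k)=0$, that is, at a stationary point. At every other iteration $x_k+d_k\in\mathcal S$, as noted in Section 4. Moreover, the two inequalities in (6) hold with

$$c_1=\min\Big\{\bar c_1,\ \frac1{2\eta_{\max}},\ \frac{\hat\nu_1}4\Big\},\qquad c_2=\min\{\bar c_2,\ \theta\kappa\}.$$

Indeed, they follow from (3) with $t=\eta_k$ if $d_k$ comes from Step 3, from the test itself if $d_k$ is kept in Step 5, and from (9) if it is replaced. Proposition 3.1 with $a=1$ now gives items 1 and 3. The last assertion of item 3 holds because $\{x_k\}\subseteq\mathcal S$.

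An iteration needs one new gradient and at most three projections, for $\hat d_k$, $\hat s_k$ and $\phi_\eta(x_k)$. Apart from the initial value $f(x_0)$, it needs at most three function values for the interpolation and, since $\mu_k\ge\bar\mu$, at most $1+\log_\delta\bar\mu$ for the line search. These numbers do not depend on $k$ or $\varepsilon$, so item 2 follows from item 1. ∎

**Remark 5.1 (other stationarity measures).** As in [10], the parameter $\eta$ that measures stationarity is the one used in Step 5. The bounds also hold for $\phi_\tau$ with any other fixed $\tau>0$, by the following standard estimate (cf. [1, Thm. 10.9]). Let $g=\nabla f(x)$, $u=p_\eta(x)$ and $v=p_\tau(x)$. By (2),

$$(u+\eta g)^T(v-u)\ge0,\qquad (v+\tau g)^T(u-v)\ge0.$$

Adding $\tau$ times the first inequality to $\eta$ times the second gives $\tau\|u\|^2+\eta\|v\|^2\le(\eta+\tau)u^Tv$. By the Cauchy–Schwarz inequality, $\phi_\tau\le(1+\tau/\eta)\phi_\eta$. Changing the measure thus multiplies the bound $C\varepsilon^{-2}$ by at most $(1+\tau/\eta)^2$.

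**Remark 5.2 (inexact projections).** Inexact projections are listed as future work in [10]. The proof above covers them under the relative accuracy criterion of [4, 5, 12]. Fix $\sigma\in(0,1]$, and let $\hat d_k,\hat s_k$ be any vectors with

$$x_k+\hat d_k\in\mathcal S,\qquad x_k+\hat s_k\in\mathcal S,\qquad m_{\eta_k}(x_k;\hat d_k)\le\sigma\,m_{\eta_k}(x_k;p_{\eta_k}(x_k)).$$

Replace the second test in Step 5 by $g_k^Td_k\le\bar c_2\,m_{\eta_k}(x_k;\hat d_k)$, which requires no further projection. Lemma 2.1 gives $m_{\eta_k}(x_k;\hat d_k)\le-\sigma\kappa\,\phi_\eta(x_k)^2$, so $\hat d_k=0$ still implies stationarity. Inequalities (10) and (11) are unchanged. Hence Proposition 5.1 remains true, now counting approximate projections, with the same $c_1$ and with $c_2=\sigma\kappa\min\{\bar c_2,\theta\}$.

## 6 Conclusions

The guarantees for PGMM follow from two comparisons. The safeguarded two-dimensional model achieves a fixed fraction of the decrease of the projection model, and the latter decrease is at least a fixed multiple of the squared stationarity measure. The rest is the standard Armijo argument. As a consequence, the bounds on the spectral parameter can be chosen independently of the curvature safeguards, and the projections need not be exact.
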